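# Nonparametric Estimation of the Full Profit Frontier with Very Many Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many prices a nonparametric profit frontier can depend on and still be estimable from the profits and prices of $n$ firms. We assume that profit maximizing plans have bounded turnover and that nearly efficient firms are not too rare at any prices. The $d$ prices are bounded, with regular marginals and a Gaussian copula whose correlation matrix is unknown and arbitrary. No functional form, additivity or differentiability is imposed on the frontier, and every price may matter. We show that the full frontier can be estimated consistently in mean absolute error, uniformly over this model, if and only if $\log d=o(n)$. The estimator is an $\ell_1$-constrained quantile regression on the comparison sets used by frontiers of order $\alpha$, with each set involving only a few prices. For $100\log n\le d\le n^a$ with $a$ fixed, the minimax risk is $1/\log n$ up to a factor $(\log\log n)^3$. A trimmed estimator tolerates a known fraction of arbitrary outliers at a cost of optimal order. We also show that some restriction on the dependence among prices is necessary.

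**Keywords and phrases.** Profit function, Curse of dimensionality, Quantile regression, Minimax risk, Efficiency analysis.

**JEL classifications.** C13, C14, D24.

## 1 Introduction

Measuring the profit that a firm forgoes requires a benchmark, namely the largest profit attainable at the prices it faces. Economic theory says that this benchmark is convex, monotone and homogeneous in prices, and says little else. This is the reason for estimating it nonparametrically. Real firms, however, trade hundreds or thousands of goods, and nonparametric studies aggregate them into a handful. In this paper, we determine how many prices can be left unaggregated.

The classical nonparametric frontier estimators envelop the data. For a frontier with $d$ arguments, the free disposal hull (FDH) converges at rate $n^{-1/(d+1)}$ and data envelopment analysis (DEA) at rate $n^{-2/(d+2)}$; see Korostelev et al. (1995), Kneip et al. (1998) and Park et al. (2000). These results hold for fixed $d$, and the rates cease to vanish when $d$ is of order $\log n$. The usual remedy is to reduce the dimension before estimation (Wilson, 2018). Envelopment estimators are also sensitive to a single outlier.

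Partial frontiers address both difficulties. Cazals et al. (2002) introduce the frontier of order $m$, Aragon et al. (2005) the frontier of order $\alpha$, and Martins-Filho and Yao (2008) a smooth estimator of the latter. Zhou (2015) carries the approach to profit functions, comparing each firm with those that face less favorable prices, and obtains a $\sqrt n$ rate in any fixed dimension. This rate comes from changing the target, and Zhou advises against using the estimator for the full frontier. Moreover, with independent prices a typical firm has nobody to be compared with once $d$ is somewhat larger than $\log n$.

We show that the full profit frontier can be estimated far beyond that point. Suppose that turnover is bounded, that nearly efficient firms are not too rare, and that prices have regular bounded marginals and a Gaussian copula. Then uniformly consistent estimation in mean absolute error is possible exactly when $\log d=o(n)$, with no knowledge of the marginals or the correlations. The rate is logarithmic, and we prove that it must be. Between $d=100\log n$ and any fixed power of $n$, additional prices change the minimax risk by at most a power of $\log\log n$.

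The reason is economic. By convexity, random variation in prices cannot lower expected maximal profit (Oi, 1961). If the variation preserves the distribution of prices across firms, it cannot raise profit on average either. A smoothed profit function, raised slightly, therefore lies above the frontier everywhere and is close to it on average. Bounded turnover and convexity then limit the complexity of this smoothed function, whatever the number of goods.

The closest earlier results lie outside efficiency analysis. Under product distributions, Friedgut (1998) and Austin (2016) show that functions with bounded total influence nearly depend on few coordinates, and Biau (2026) uses this for monotone regression on $\{0,1\}^d$. Feldman and Vondrák (2015) learn maxima of nonnegative linear functions under the uniform distribution on $\{0,1\}^d$ from $2^{O(1/\varepsilon^2)}\log d$ examples, and show that $2^{\Omega(1/\varepsilon)}$ are needed. Feldman et al. (2020) use a smoothing step like ours in that setting. De et al. (2024) approximate the supremum of a Gaussian process by a dimension-free number of shifted terms. These results do not cover bounded covariates with arbitrary unknown correlation, or a frontier observed through inefficiency of unknown conditional distribution.

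Our main technical work is to handle arbitrary correlation, in Lemmas 1 and 3. Lemma 1 adapts the device of splitting the variables and applying hypercontractivity to one half, as in Kelman et al. (2020) and in work on the Bohnenblust–Hille inequality (see Ivanisvili, 2026). Eskenazis and Ivanisvili (2022) connected that inequality with learning. Lemma 3 uses convexity to remove all dependence on $d$. It relies on a weak form of an inequality of Latała (2006), which we prove by the variational method used by Aden-Ali (2025).

The paper has four more sections and an appendix. Section 2 presents the model and the estimators. Section 3 states the assumptions and upper bounds. Section 4 gives lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Model and Estimation

### 2.1 Profit function and comparison sets

We observe $\{(\Pi_i,Q_i)\}_{i=1}^n$, where $\Pi_i$ is profit and $Q_i=(P_i,W_i)$ collects $d_1$ output prices and $d_2$ input prices, with $d=d_1+d_2\ge2$. Quantities are not observed. A plan is a vector $(z_0,z)\in\mathbb R\times\mathbb R^d$. The entries of $z$ are nonnegative for outputs and nonpositive for inputs, and $z_0$ is the net output of a numeraire, if there is one. For a nonempty set of plans $\mathcal T$, the profit frontier is

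$$\pi(q)=\sup_{(z_0,z)\in\mathcal T}(z_0+q\cdot z).\tag{1}$$

The inefficiency of firm $i$ is $U_i=\pi(Q_i)-\Pi_i$. We write $\mu$ for the distribution of prices and measure error by $\|g-\pi\|_\mu=\int|g-\pi|\,d\mu$.

The frontier of order $\alpha$ in Zhou (2015) is the $\alpha$-quantile of profit over the comparison set

$$C_{p,w}=\{(p',w'):p'\le p,\ w'\ge w\}.$$

**Proposition 1.** *Let the price vectors be i.i.d., with independent and continuously distributed coordinates. If $d\ge(1+c)\log n$ for a fixed $c>0$, then the probability that $C_{P_1,W_1}$ contains any firm other than firm 1 tends to zero.*

In this regime the empirical frontier of every order $\alpha>0$ declares almost all firms efficient. We will keep the comparison sets, but let each of them restrict only a few prices.

### 2.2 Estimation

Allow the entries of $p$ to be $+\infty$ and those of $w$ to be $-\infty$. Let $\mathcal C_m$ consist of the sets $C_{p,w}$ with at most $m$ finite entries, and define the class of finite sums

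$$\mathcal G(m,R)=\Big\{\sum_l c_l I(q\in C_l):\ C_l\in\mathcal C_m,\ \sum_l|c_l|\le R\Big\}.$$

Classes of this kind are used in regression by Benkeser and van der Laan (2016). Put

$$\Lambda=\log\frac{n}{\log(nd)},\qquad M=\max\Big\{\log\Lambda,\ \frac{\Lambda}{\log(2\kappa)\log\Lambda}\Big\},\tag{2}$$

and take $m_n=\lceil M\rceil$, $R_n=e^{\Lambda/4}$ and $\alpha_n=1-M^{-\theta}$. The constants $\theta$ and $\kappa$ are specified in Section 3.1, where $\kappa=\log(d+1)$ is always allowed.

With the check function $\rho_\alpha(r)=r_+-(1-\alpha)r$, our estimator is any measurable solution

$$\hat\pi\in\arg\min_{g\in\mathcal G(m_n,R_n)}\ \sum_{i=1}^n\rho_{\alpha_n}(\Pi_i-g(Q_i)).\tag{3}$$

Thresholds can be restricted to observed prices, so (3) is a linear program.

Now suppose that up to $\eta n$ observations may have been replaced by arbitrary values, chosen after seeing the sample. Denote the resulting data by $(\tilde\Pi_i,\tilde Q_i)$. Let $\bar g$ be $g$ truncated to $[-L,L]$, with $L$ as in Section 3.1. In the spirit of Timmer (1971), we define $\tilde\pi=\bar g$, where $g\in\mathcal G(m_n,R_n)$ solves

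$$\min\ \sum_{i=1}^n\bar g(\tilde Q_i)\quad\text{subject to}\quad\frac1n\sum_{i=1}^nI\big(\tilde\Pi_i>\bar g(\tilde Q_i)+M^{-1}\big)\le1-\alpha_n+\eta.\tag{4}$$

## 3 Asymptotic characterization of $\hat\pi$ and $\tilde\pi$

### 3.1 Assumptions

Fix $L\ge3$ and $\theta\ge1$. Everything else, including $d$, may change with $n$.

**Assumption 1.** *The frontier is given by (1), and $|z_0|+\sum_{j=1}^d|z_j|\le1$ for every plan in $\mathcal T$.*

**Assumption 2.** *The observations are i.i.d., $U_i\ge0$, and $\mathcal P(U_i\le u\mid Q_i)\ge u^\theta/L$ for $0\le u\le1$.*

If each good is measured in units worth one at reference prices, Assumption 1 says that revenue plus cost is bounded. The bound equals one by choice of the money unit. Thus a firm does not grow when its accounts are itemized more finely. A plan may use all goods, and different prices may call for entirely different goods. Only plans that are optimal at some relevant prices need to be included in $\mathcal T$.

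Assumption 2 lets the distribution of inefficiency depend on prices in any way, provided it has some mass near zero. A conditional density that is bounded below near the frontier gives $\theta=1$.

**Assumption 3.** *We have $\mu\le L\mu_0$, where $\mu_0$ is the distribution of $(\psi_1(Y_1),\dots,\psi_d(Y_d))$ and: (i) $Y\sim N(0,\Sigma)$ for some correlation matrix $\Sigma$, possibly singular; (ii) each $\psi_j:\mathbb R\to(0,L]$ is strictly increasing and twice continuously differentiable, with $(1+|y|)\psi_j'(y)\le L$ and $|\psi_j''(y)|\le L$.*

Neither $\Sigma$ nor the $\psi_j$ need be known. For a suitable $L$, part (ii) holds if each price has a continuously differentiable density on a bounded interval, with uniform bounds on the interval, the reciprocal of the density and its derivative. Part (i) allows any number of common factors and any network of correlations. The inequality $\mu\le L\mu_0$ also allows some selection of firms on prices.

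Throughout, $\kappa$ is either $\log(d+1)$ or, if one is available, an upper bound on the ratio $\lambda_{\max}/\lambda_{\min}$ of the extreme eigenvalues of $\Sigma$.

### 3.2 Asymptotic Properties

Our first theorem bounds the error in the frontier and in the estimated inefficiencies $\hat U_i=\hat\pi(Q_i)-\Pi_i$.

**Theorem 1.** *There are constants $C$ and $\Lambda_0$, depending only on $L$ and $\theta$, such that under Assumptions 1–3 and $\Lambda\ge\Lambda_0$,*

$$E\|\hat\pi-\pi\|_\mu+E\,\frac1n\sum_{i=1}^n|\hat U_i-U_i|\le C\,\frac{\log M}{M}.$$

*In particular, both errors tend to zero uniformly over the model if $\log d=o(n)$.*

The second theorem allows outliers in both profits and prices.

**Theorem 2.** *Under the conditions of Theorem 1, suppose that at most $\eta n$ observations are replaced arbitrarily, where $\eta\in[0,1]$. Then*

$$E\|\tilde\pi-\pi\|_\mu\le C\Big(\frac{\log M}{M}+\eta^{1/\theta}\Big).$$

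The constants do not depend on $d$ or $\Sigma$. If $\kappa$ is bounded, Theorem 1 shows that $\exp\{C\varepsilon^{-1}\log^2(1/\varepsilon)\}\log d$ firms suffice for a small error $\varepsilon$. For an unrestricted $\Sigma$, the number of firms required is still $\log d$ times a function of $\varepsilon$ alone.

## 4 Lower Bounds

### 4.1 Setup

We use the $d$-price version of the sampling design in the Monte Carlo study of Zhou (2015). Prices are independent and uniform on $[1,3]$, and

$$\Pi_i=\pi(Q_i)Z_i,\tag{5}$$

where $Z_i$ is independent of $Q_i$ and has density $3s^2$ on $[0,1]$. Assumption 3 holds with $\Sigma$ the identity and $\psi_j=1+2\Phi$, where $\Phi$ is the standard normal distribution function.

Put $x_j=q_j-2$ for outputs and $x_j=2-q_j$ for inputs, so that $x$ is uniform on $[-1,1]^d$. We consider frontiers of the form

$$\pi=\tfrac19\big\{3+\max_l(c_l+v_l\cdot x)\big\},\qquad v_l\ge0,\quad |c_l|+\|v_l\|_1\le2.\tag{6}$$

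Each affine piece is a plan with the correct signs and with turnover at most $(3+|c_l|+3\|v_l\|_1)/9\le1$. Also $1/9\le\pi\le5/9$, so $U_i\le1-Z_i$. Hence Assumptions 1 and 2 hold.

### 4.2 Results and Analysis

**Theorem 3.** *(i) There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $d\ge100\log n$, every estimator $\check\pi$ satisfies*

$$\sup_\pi E\|\check\pi-\pi\|_\mu\ge\frac{c}{\log(e+n/\log d)}$$

*in design (5), where the supremum is over the frontiers (6).*

*(ii) If $\eta n$ observations may be replaced, the worst-case risk of every estimator under Assumptions 1–3 is at least $(\eta/2)^{1/\theta}/4$.*

Let $\mathcal R(n,d)$ be the minimax value of $E\|\check\pi-\pi\|_\mu$ under Assumptions 1–3. Combining the bounds gives our main conclusion.

**Corollary 1.** *(i) $\mathcal R(n,d_n)\to0$ if and only if $\log d_n=o(n)$.*

*(ii) For fixed $a>0$, large $n$ and $100\log n\le d\le n^a$,*

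$$\frac{c}{\log n}\le\mathcal R(n,d)\le C_a\frac{(\log\log n)^3}{\log n}.$$

*(iii) Restrict the model to $\lambda_{\max}/\lambda_{\min}\le\kappa$, with $\kappa\ge1$ fixed. For $d\ge100\log n$ and large $\Lambda$, the minimax risk lies between $c/\Lambda$ and $C_\kappa(\log\Lambda)^2/\Lambda$.*

*With a known fraction $\eta$ of outliers, (ii) and (iii) hold after a constant multiple of $\eta^{1/\theta}$ is added to each bound.*

The last result shows that a restriction on the copula cannot simply be dropped.

**Proposition 2.** *For $n\ge2$ and $d\ge100\log n$, there is a price distribution with uniform marginals on $[1,3]$ under which, with profits given by (5), every estimator has worst-case risk at least $1/576$ over the frontiers (6).*

## 5 Conclusion and Discussion

Under Assumptions 1–3, the number of firms needed to estimate the full profit frontier to a given accuracy grows only with the logarithm of the number of prices. Robustness to outliers is available for the same target.

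The results have limits. They concern the error averaged over prices, and not the error at a given price vector. The estimators need not be convex. The constants are large, and program (3) has up to $(nd+1)^{m_n}$ regressors, so we make no claim about computing time or performance in small samples. Our bounds in Corollary 1(ii) and (iii) differ by iterated logarithms. For an unrestricted $\Sigma$ and $\log d$ as large as a power of $n$, we obtain the threshold for consistency but not the exact rate. Closing these gaps and treating other copulas are natural next steps.

## Appendix - Proofs and auxiliary lemmas

**Proposition 1** *Proof.* Given $Q_1$, another firm falls in $C_{P_1,W_1}$ with a probability that is a product of $d$ independent uniform variables. This product is $e^{-G}$, where $G$ is a sum of $d$ standard exponential variables. The probability in question is at most $E\min\{1,ne^{-G}\}$, which tends to zero because $G/d\to1$ in probability. □

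**Proposition 2** *Proof.* Since $4n^2e^{-d/8}<1$, Hoeffding's inequality gives $\sigma_1,\dots,\sigma_{2n}\in\{-1,1\}^d$ with $|\sigma_l\cdot\sigma_{l'}|\le d/2$ for $l\ne l'$. Let $x=t\sigma_l$, where $l$ is uniform on $\{1,\dots,2n\}$ and $t$ is independent and uniform on $[-1,1]$. The marginals are uniform. For independent fair $\omega_l\in\{0,1\}$, let

$$\pi_\omega=\frac19\Big[3+\frac1d\sum_jx_j+\max\Big\{\frac12,\ \max_{l:\omega_l=1}\frac{\sigma_l\cdot x}{d}\Big\}\Big].$$

On segment $l$ this depends on $\omega$ only through $\omega_l$. Switching $\omega_l$ changes it by $(t-1/2)_+/9$, which has mean $1/144$. At least half of the segments contain no observation. The Bayes risk is therefore at least $\frac12\cdot\frac12\cdot\frac1{144}$. □

We now introduce the notation for the lemmas. The letter $C$ denotes constants depending at most on $L$ and $\theta$. Let $\xi$ and $y$ be independent standard normal vectors in $\mathbb R^d$. Let $\Gamma=\Sigma^{1/2}$, whose columns $\gamma_j$ are unit vectors, and take $Y=\Gamma\xi$. For $J=(j_1,\dots,j_k)$, put $\gamma_J=\gamma_{j_1}\otimes\cdots\otimes\gamma_{j_k}$, with $\gamma_\emptyset=1$.

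For tensors and matrices, $|\cdot|$ is the Euclidean norm of the entries. The nuclear norm $\|a\|_*$ is the least sum of absolute coefficients in a representation of $a$ by tensor products of unit vectors.

Define the symmetric Hermite tensors $H_k$ and the coefficients $A_k(f)$ by

$$e^{v\cdot\xi-|v|^2/2}=\sum_{k\ge0}(k!)^{-1/2}\langle v^{\otimes k},H_k(\xi)\rangle,\qquad A_k(f)=E[f(\xi)H_k(\xi)].$$

We use the following standard facts (see Janson, 1997).

- **(G1)** $f=\sum_k\langle A_k(f),H_k\rangle$ in $L_2$, and $\sum_k|A_k(f)|^2=Ef^2$. For any tensors $a_k$, $E(\sum_k\langle a_k,H_k\rangle)^2\le\sum_k|a_k|^2$. For Lipschitz $f$, $A_k(f)=k^{-1/2}E[\nabla f\otimes H_{k-1}]$.
- **(G2)** A polynomial $h(\xi)$ of degree at most $m$ satisfies $\|h\|_r\le(r-1)^{m/2}\|h\|_2$ for $r\ge2$.
- **(G3)** By Wick's formula, $\langle\gamma_J,H_k(\xi)\rangle$ is a polynomial in $Y$ of degree at most $k$ whose absolute coefficients sum to at most $\sqrt{k!}$.
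- **(G4)** The semigroup $O_tf(x)=Ef(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi)$ multiplies $A_k$ by $e^{-kt}$ and has generator $\Delta-x\cdot\nabla$.

If $\lambda^2+\lambda'^2=1$ and $f_y(x)=f(\lambda x+\lambda'y)$, then for bounded $f$,

$$E[A_k(f_y)\otimes H_l(y)]=\binom{k+l}{k}^{1/2}\lambda^k\lambda'^{\,l}A_{k+l}(f).\tag{7}$$

This follows by comparing Taylor coefficients in $(u,v)$ on the two sides of $Ef(\lambda(\xi+u)+\lambda'(y+v))=Ef(\xi+\lambda u+\lambda'v)$.

Let $\mathcal F$ consist of the functions $f(x)=F(\Gamma x)$, where $F$ has bounded continuous second derivatives, $|F|\le1$ and $\sum_j|\partial_jF|\le1$. If $f\in\mathcal F$, then every $f_y\in\mathcal F$.

Finally, put $\mathbb H_m=\bigoplus_{k\le m}(\mathbb R^d)^{\otimes k}$, $\mathbf A_m=(A_k)_{k\le m}$ and $\mathbf H_m=(H_k)_{k\le m}$. For $a\in\mathbb H_m$, let $\|a\|_\Gamma$ be the least value of $\sum_J|c_J|$ over representations $a=\sum_Jc_J\gamma_J$. Approximations that depend on $y$ are taken to be nearest points in the relevant compact convex set, with coefficient vectors of least Euclidean norm. They are therefore measurable.

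**Lemma 1.** *Let $m\ge1$ and $0<\delta\le1/2$. For each $f\in\mathcal F$ there is $a\in\mathbb H_m$ with $|\mathbf A_m(f)-a|\le\delta$ and*

$$\log\|a\|_\Gamma\le Cm\{\log(2m)\log(2\kappa)+\log(1/\delta)\}.$$

*Proof.* Call $(m,N,\delta)$ admissible if, for every $f\in\mathcal F$, $\mathbf A_m(f)$ is within $\delta$ of some $a$ with $\|a\|_\Gamma\le N$. Since $\mathbf A_1(f)=(Ef,\sum_jE[\partial_jF]\gamma_j)$, the triple $(1,2,\delta)$ is admissible for every $\delta$. We show that if $(m,N,\delta)$ is admissible and $\delta\le1$, then so is

$$\big(m',\ 16(9\kappa)^mN^2\delta^{-4},\ 24\delta\big),\qquad m'=2m+1-\lfloor\sqrt m\rfloor.\tag{8}$$

*Step 1.* Take $\lambda=\lambda'=2^{-1/2}$, and regard $K=E[\mathbf A_m(f_y)\otimes\mathbf H_m(y)]$ as a matrix on $\mathbb H_m$. By (7), its $(k,l)$ block is $\omega_{kl}A_{k+l}(f)$, where $\omega_{kl}^2=\binom{k+l}k2^{-k-l}$. Hence $K$ is symmetric and $|K|\le1$.

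Approximate $\mathbf A_m(f_y)$ within $\delta$ by $\sum_Jb_J(y)\gamma_J$, where $\sum_J|b_J(y)|\le N$. Put $u_J=E[b_J(y)\mathbf H_m(y)]$. By (G1), applied to each entry,

$$\Big|K-\sum_J\gamma_J\otimes u_J\Big|\le\delta.$$

Also $|u_J|=E[b_Jh_J]$ for a polynomial $h_J$ of degree at most $m$ with $\|h_J\|_2\le1$.

Let $s=2(9\kappa)^{m/2}/\delta$ and $S=sN$. We claim that, after some $u_J$ are set to zero, the matrix $K'=\sum_J\gamma_J\otimes u_J$ satisfies

$$|K-K'|\le2\delta,\qquad\sum_J|u_J|\le S.\tag{9}$$

Suppose first that $\kappa=\log(d+1)$. There are at most $(d+1)^m$ indices, so (G2) with $r=2\kappa$ gives

$$\sum_J|u_J|\le N\,E\max_J|h_J|\le N(2e\kappa)^{m/2}\le S.$$

Suppose instead that $\kappa\ge\lambda_{\max}/\lambda_{\min}$. The Gram matrix of the $\gamma_J$ has eigenvalues in $[\lambda_{\min}^m,\lambda_{\max}^m]$, so $\sum_Jb_J^2\le4\lambda_{\min}^{-m}$. By (G2) and Hölder's inequality,

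$$|u_J|^2\le3^m\|b_J\|_{4/3}^2\le3^m\|b_J\|_1\|b_J\|_2.$$

Delete the terms with $|u_J|>s\|b_J\|_1$. Each satisfies $|u_J|\le3^m\|b_J\|_2/s$, so their sum has squared norm at most $4(9\kappa)^m/s^2=\delta^2$. The remaining terms satisfy $\sum|u_J|\le sN$. This proves (9).

*Step 2.* Put $w_J=|u_J|/S$, so that $\sum w_J\le1$. Let $D$ be the matrix with columns $\sqrt{w_J}\gamma_J$. Then $K'=DZ$ for a matrix $Z$ with $|Z|\le S$.

Let $\mathsf P$ project on the left singular vectors of $D$ whose singular values exceed $\delta/S$. Then $|(1-\mathsf P)K'|\le\delta$, and so $|(1-\mathsf P)K|\le3\delta$. By symmetry of $K$, we get $|K-\mathsf PK\mathsf P|\le6\delta$.

Moreover, $\mathsf P=DX$ for a matrix $X$ of operator norm at most $S/\delta$. Thus

$$\mathsf PK\mathsf P=\sum_{I,J}\sqrt{w_Iw_J}\,(XKX^\top)_{IJ}\ \gamma_I\otimes\gamma_J.$$

By the Cauchy–Schwarz inequality, the absolute coefficients sum to at most $|XKX^\top|\le(S/\delta)^2$.

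*Step 3.* For $r\le m'$, let $\varrho_r=\sum\omega_{kl}^2$, where the sum is over $k+l=r$ with $k,l\le m$. This is the probability that $r$ fair tosses give at most $m$ heads and at most $m$ tails, so it is nonincreasing in $r$.

For $r=m'$, the event consists of the $\lfloor\sqrt m\rfloor$ most likely numbers of heads. By Chebyshev's inequality, probability at least $3/4$ is carried by at most $2\sqrt{2m}+1\le8\lfloor\sqrt m\rfloor$ values. Hence $\varrho_r\ge1/16$ for all $r\le m'$.

Now $A_r(f)=\varrho_r^{-1}\sum\omega_{kl}K_{kl}$, over the same pairs. This defines a linear map that sends $K$ to $\mathbf A_{m'}(f)$. It has norm at most 4, and it sends each $\gamma_I\otimes\gamma_J$ to a multiple of $\gamma_{(I,J)}$ with coefficient in $[0,4]$. Applying it to $\mathsf PK\mathsf P$ proves (8).

*Step 4.* Iterate (8) from $m_0=1$ and $N_0=2$. We have $\frac32m_j\le m_{j+1}\le2m_j$ and $m_{j+1}\ge2m_j(1-\frac12m_j^{-1/2})$. It follows that $c2^j\le m_j\le2^j$ for an absolute $c>0$.

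Let $\ell$ be the first index with $m_\ell\ge m$, so that $2^\ell\le Cm$. Start from $\delta_0=24^{-\ell}\delta$. Then

$$\log N_{j+1}\le2\log N_j+2^j\log(9\kappa)+4\log(2/\delta_0).$$

Therefore $\log N_\ell\le2^\ell\{\log2+\ell\log(9\kappa)+4\log(2/\delta_0)\}$. Dropping the components of order above $m$ completes the proof. □

**Lemma 2.** *Let $k\ge2$ and $0<\tau\le1$. Let $V$ be a symmetric tensor of order $k+1$ with $|V|\le1$, whose contraction with any unit vector has Euclidean norm at most $\tau$. Then*

$$E\sup_{|x_1|,\dots,|x_k|\le1}\langle V,x_1\otimes\cdots\otimes x_k\otimes y\rangle\le(k2^k\tau)^{1/2}.$$

*Proof.* For $x=(x_1,\dots,x_k)$, let $u(x)\in\mathbb R^d$ be the contraction of $V$ with $x_1,\dots,x_k$. Let $\nu_x$ be the normal distribution with mean $x$ and covariance $\tau$ times the identity. By multilinearity, $\int u\,d\nu_x=u(x)$.

Write $V_B$ for the contraction of $V$ with the vectors $x_i$, $i\notin B$. When all $|x_i|\le1$,

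$$\int|u|^2d\nu_x=\sum_{B\subset\{1,\dots,k\}}\tau^{|B|}|V_B|^2\le(2^k-1)\tau^2+\tau^k\le2^k\tau^2.$$

The relative entropy of $\nu_x$ with respect to $\nu_0$ is at most $k/(2\tau)$. For $t>0$, the variational inequality for relative entropy gives

$$t\,u(x)\cdot y-\frac{t^2}2\,2^k\tau^2\le\frac k{2\tau}+\log\int e^{t\,u\cdot y-t^2|u|^2/2}\,d\nu_0.$$

The last term does not depend on $x$, and it has nonpositive expectation by Jensen's inequality. Take the supremum over $x$, take expectations, and optimize over $t$. □

For $f\in\mathcal F$, define the curvature $\beta(f)=E\|\nabla^2f(\xi)\|_*$. The next lemma has no dependence on $d$ or $\Sigma$.

**Lemma 3.** *Let $f\in\mathcal F$ and $0<\delta\le1/2$.*

*(a) If $k\ge2$ and $\beta(f)\le1/\delta$, then $A_k(f)$ is within $\delta$ of a tensor of nuclear norm at most $(k/\delta)^{60^k}$.*

*(b) If $m\ge1$ and $\beta(f)\le1$, there is $a\in\mathbb H_m$ with $|\mathbf A_m(f)-a|\le\delta$ and $\log\|a\|_\Gamma\le C^m\log(1/\delta)$.*

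*Proof.* Regard a symmetric tensor $A$ with $|A|\le1$ as a matrix whose rows are indexed by its first index. Let $\mathsf P_\tau(A)$ project on its left singular vectors with singular values above $\tau$. This projection has rank at most $\tau^{-2}$.

(a) We use induction on $k$. For $k=2$, the claim follows from $A_2(f)=2^{-1/2}E\nabla^2f$.

Assume it for $k$. Put $A=A_{k+1}(f)$, $\epsilon=\delta/(20k)$ and $N=(k/\epsilon^3)^{60^k}$. With $\lambda^2=k/(k+1)$, identity (7) gives

$$A=c_kE[A_k(f_y)\otimes y],\qquad c_k=(1+1/k)^{k/2}<2.$$

Since $E\beta(f_y)\le\beta(f)\le1/\epsilon$, we have $\beta(f_y)\le\epsilon^{-3}$ outside an event of probability at most $\epsilon^2$. Outside that event, the induction hypothesis gives $b(y)$ within $\epsilon^3$ of $A_k(f_y)$, with $\|b(y)\|_*\le N$. On that event put $b(y)=0$. Then $E|A_k(f_y)-b(y)|^2\le2\epsilon^2$. By (G1), the tensor $B=c_kE[b(y)\otimes y]$ satisfies $|A-B|\le3\epsilon$.

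Let $\tau=\epsilon^4/(k2^kN^2)$, $\mathsf P=\mathsf P_\tau(A)$ and $V=(1-\mathsf P)^{\otimes(k+1)}A$. Lemma 2 applies to $V$ and gives

$$|V|^2=\langle A,V\rangle\le3\epsilon|V|+\langle B,V\rangle\le3\epsilon|V|+2N(k2^k\tau)^{1/2}=3\epsilon|V|+2\epsilon^2.$$

Hence $|V|\le4\epsilon$. Next,

$$A-V=\sum_{i=1}^{k+1}\big[(1-\mathsf P)^{\otimes(i-1)}\otimes\mathsf P\otimes1^{\otimes(k+1-i)}\big]A.$$

In term $i$, replace $A$ by $B$ with its last index moved to position $i$. Since $A$ is symmetric, this changes the term by at most $3\epsilon$.

For each unit vector $v$, the tensor $c_kE[b(y)(v\cdot y)]$ has nuclear norm at most $2N$. Expanding $\mathsf P$ in an orthonormal basis of its range shows that each new term has nuclear norm at most $2N\tau^{-2}$.

Thus $A$ is within $(3k+7)\epsilon\le\delta$ of a tensor of nuclear norm at most $2(k+1)k^24^kN^5\epsilon^{-8}\le N^6$. Finally, $k/\epsilon^3\le((k+1)/\delta)^{10}$, which completes the induction.

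(b) The components of orders 0 and 1 together have $\Gamma$-norm at most 2. For $2\le k\le m$, put $A=A_k(f)$, $\epsilon=\delta/(2m^2)$, $N=(m/\epsilon)^{60^m}$, $\tau=\epsilon^2/N$ and $\mathsf P=\mathsf P_\tau(A)$.

Let $V$ be obtained by applying $1-\mathsf P$ to the first index of $A$. By (a), $|V|^2=\langle A,V\rangle\le\epsilon|V|+N\tau$. Hence $|V|\le2\epsilon$, and by symmetry $|A-\mathsf P^{\otimes k}A|\le2k\epsilon$.

By (G1), each singular vector retained by $\mathsf P$ has the form

$$\sigma^{-1}k^{-1/2}\sum_jE\big[\partial_jF\,\langle u,H_{k-1}\rangle\big]\gamma_j,\qquad\sigma>\tau,\quad|u|=1.$$

Its $\Gamma$-norm is therefore at most $1/\tau$. The tensor $\mathsf P^{\otimes k}A$ is a combination of at most $\tau^{-2k}$ products of such vectors, with coefficients at most one in absolute value. So $\|\mathsf P^{\otimes k}A\|_\Gamma\le\tau^{-3k}$. Summing over $k$ gives the result. □

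In Lemmas 4 and 5 and in the proofs of Theorems 1 and 2, Assumptions 1–3 hold, $\Lambda$ is large, $\delta=M^{-\theta-2}$ and $\mathcal G=\mathcal G(m_n,R_n)$. Note that $\log\Lambda\le M\le2\Lambda/\log\Lambda$, and that $|\pi(Q)|\le L$. We write $\mathbb E$ for expectation over a fresh observation and $\mathbb E_n$ for the average over the uncontaminated sample.

**Lemma 4.** *There is $g^*\in\mathcal G$ with $\mathbb E(\pi-g^*)_+\le C\delta$ and $\mathbb E|g^*-\pi|\le C(\log M)/M$.*

*Proof.* Since $\mu\le L\mu_0$, it suffices to work under $\mu_0$. Convolving $\pi$ with a smooth symmetric density of small support gives a smooth convex $\pi_\delta$ with bounded second derivatives, $\pi\le\pi_\delta\le\pi+\delta$ and $\sum_j|\partial_j\pi_\delta|\le1$. Let $f(\xi)=\pi_\delta(\psi_1(Y_1),\dots,\psi_d(Y_d))$.

*Smoothing from above.* By convexity, $\nabla^2f$ is a positive semidefinite matrix plus $\sum_j\partial_j\pi_\delta\,\psi_j''\gamma_j\gamma_j^\top$. The latter has nuclear norm at most $L$. Consequently, at every point,

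$$\Delta f\ge-L,\qquad\|\nabla^2f\|_*\le\Delta f+2L,\qquad|\xi\cdot\nabla f|=\Big|\sum_j\partial_j\pi_\delta\,\psi_j'(Y_j)Y_j\Big|\le L.$$

Since $E\Delta f=E[\xi\cdot\nabla f]$, the function $f/(3L)$ belongs to $\mathcal F$ and has curvature at most one. The generator in (G4), applied to $f$, is at least $-2L$. Hence $\bar f=O_tf+2Lt$ satisfies

$$\bar f\ge f\ge\pi,\qquad E(\bar f-\pi)\le2Lt+\delta.\tag{10}$$

*Approximation by a polynomial.* Let $k=\lfloor c_0M\rfloor$, with $c_0>0$ small and depending only on $L$ and $\theta$. Let $t=k^{-1}\log(1/\delta)\le C(\log M)/M$.

Apply Lemma 3(b) if $M=\log\Lambda$, and Lemma 1 otherwise. By (2), in either case $\mathbf A_k(f/(3L))$ is within $\delta$ of some $a=(a_l)_{l\le k}$ with $\|a\|_\Gamma\le e^{\Lambda/16}$. Define

$$g_0=2Lt+3L\sum_{l\le k}e^{-lt}\langle a_l,H_l\rangle.$$

By (G1), (G4) and $e^{-kt}=\delta$, we have $\|g_0-\bar f\|_2\le6L\delta$. By (G3) and $k\log\Lambda\le2c_0\Lambda$, the function $g_0$ is a polynomial in $Y$ of degree at most $k$ whose absolute coefficients sum to at most $e^{\Lambda/8}$.

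*Passage to comparison sets.* Let the step function $s$ truncate to $[-\Lambda^2,\Lambda^2]$ and then round toward zero on a fine grid. The truncation error has $L_k$ norm at most $\sqrt{2k}\,e^{-\Lambda^4/(4k)}$. We can therefore arrange that $\|Y_j-s(Y_j)\|_k\le e^{-\Lambda^2}$.

Obtain $g^*$ from $g_0$ by replacing each $Y_j$ with $s(Y_j)$. Since $\|s(Y_j)\|_k\le\|Y_j\|_k\le\sqrt k$, Hölder's inequality gives

$$E|g^*-g_0|\le e^{\Lambda/8}k^ke^{-\Lambda^2}\le\delta.$$

Because $\psi_j$ is strictly increasing, $s(Y_j)$ agrees almost surely with a member of $\mathcal G(1,3\Lambda^2)$. An intersection of $k$ sets from $\mathcal C_1$ belongs to $\mathcal C_k$. Hence, for small $c_0$,

$$g^*\in\mathcal G\big(k,e^{\Lambda/8}(3\Lambda^2)^k\big)\subset\mathcal G.$$

Both claims now follow from (10) and $E|g^*-\bar f|\le C\delta$. □

**Lemma 5.** *If $\phi(s,\Pi,Q)$ is $K$-Lipschitz in $s$ and $|\phi(0,\Pi,Q)|\le KL$ almost surely, then*

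$$E\sup_{g\in\mathcal G}\big|(\mathbb E_n-\mathbb E)\phi(g(Q),\Pi,Q)\big|\le CK\delta.$$

*Proof.* The sets in $\mathcal C_{m_n}$ pick out at most $(nd+1)^{m_n}$ subsets of the sample. By the sub-Gaussian maximal inequality, the Rademacher average of $\mathcal G$ is at most

$$r_n=R_n\big\{2n^{-1}\log\big(2(nd+1)^{m_n}\big)\big\}^{1/2}\le C\sqrt\Lambda\,e^{-\Lambda/4}\le C\delta.$$

Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum by $4Kr_n+KLn^{-1/2}$. □

**Lemma 6.** *Let $K_0\ge2$ be an integer and $k=\lceil32\log K_0\rceil$. Suppose that $V_l=k^{-1}\sum_{j\le k}\sigma_{lj}a_{lj}$, $l\ge1$, is an exchangeable sequence. Here $a_{lj}\in[0,1]$ has mean $1/2$, and the $\sigma_{lj}$ are independent fair signs, independent of all the $a_{lj}$. Then $e_K=E\max_{l\le K}V_l$ is concave in $K$, and $e_{2K}-e_K\ge1/(10k)$ for some $K\in[K_0,2^kK_0]$.*

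*Proof.* The increment $e_K-e_{K-1}=E(V_1-\max_{2\le l\le K}V_l)_+$ is nonincreasing in $K$. The sub-Gaussian maximal inequality gives $e_{K_0}\le(2\log K_0/k)^{1/2}\le1/4$.

Among $K_1=2^{k+1}K_0$ rows of signs, some row is entirely positive with probability at least $1-e^{-4}$. Using the first such row gives $e_{K_1}\ge\frac12(1-e^{-4})-e^{-4}>0.47$. One of the $k+1$ doublings between $K_0$ and $K_1$ therefore gains at least $0.22/(k+1)\ge1/(10k)$. □

**Theorem 1** *Proof.* Let $\tau=1-\alpha_n=M^{-\theta}$ and $\ell_g=g(Q)+\tau^{-1}(\Pi-g(Q))_+$. Since $\rho_{\alpha_n}(\Pi-g)=\tau(\ell_g-\Pi)$, the estimator $\hat\pi$ minimizes $\mathbb E_n\ell_g$ over $\mathcal G$.

Put $u=(4L\tau)^{1/\theta}$, which is at most one for large $\Lambda$. At prices where $\pi-g\ge2u$, Assumption 2 gives

$$\mathbb E[(\Pi-g)_+\mid Q]\ge\tfrac12(\pi-g)\,\mathcal P(U\le u\mid Q)\ge2\tau(\pi-g).$$

At such prices, $\mathbb E[\ell_g\mid Q]-\pi\ge|g-\pi|$. At all other prices, $\mathbb E[\ell_g\mid Q]-\pi\ge g-\pi\ge|g-\pi|-4u$. Thus, for every $g\in\mathcal G$,

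$$\|g-\pi\|_\mu\le\mathbb E\ell_g-\mathbb E\pi+4u.\tag{11}$$

Since $\Pi\le\pi(Q)$, Lemma 4 gives $\mathbb E\ell_{g^*}-\mathbb E\pi\le C(\log M)/M+C\delta/\tau$. Lemma 5 with $K=1/\tau$ gives $E[\mathbb E\ell_{\hat\pi}]\le\mathbb E\ell_{g^*}+C\delta/\tau$. Because $u\le C/M$ and $\delta/\tau=M^{-2}$, inequality (11) proves the bound on $E\|\hat\pi-\pi\|_\mu$.

The bound for the inefficiencies follows from Lemma 5 with $\phi(s,\Pi,Q)=|s-\pi(Q)|$. Finally, $\log d=o(n)$ implies $\Lambda\to\infty$, and hence $M\to\infty$. □

**Theorem 2** *Proof.* The constant function $L$ is feasible in (4). The feasible vectors of fitted values form a compact set, so a solution exists.

Let $\tau=M^{-\theta}$ and $\chi(s)=\min\{1,(Ms-1)_+\}$. Let $D$ be the supremum over $g\in\mathcal G$ of

$$|(\mathbb E_n-\mathbb E)\bar g|+|(\mathbb E_n-\mathbb E)\chi(\Pi-\bar g)|.$$

By Lemma 5, $ED\le CM\delta\le C\tau$.

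Truncation does not increase either error in Lemma 4, so $\mathcal P(\Pi>\bar g^*+1/M)\le CM\delta$. By Markov's inequality, $g^*$ is feasible in (4) except on an event of probability at most $CM\delta/\tau=C/M$. That event contributes at most $C/M$ to the risk.

Contamination changes the sample mean of any $\bar g$ by at most $2L\eta$. When $g^*$ is feasible, we therefore have

$$\mathbb E(\tilde\pi-\pi)\le\mathbb E|g^*-\pi|+4L\eta+2D.\tag{12}$$

Since $I(s>2/M)\le\chi(s)\le I(s>1/M)$, the constraint in (4) implies

$$\mathbb E\,I(\Pi>\tilde\pi+2/M)\le\tau+2\eta+D.$$

Let $v=(\pi-\tilde\pi-2/M)_+$, so that $v\le2L$. By Assumption 2, the left side is at least $L^{-1}\mathbb E(v/(2L))^\theta$. Jensen's inequality then gives

$$\mathbb E(\pi-\tilde\pi)_+\le2/M+C(\tau+\eta+D)^{1/\theta}.\tag{13}$$

Combine (12) and (13) using $|\tilde\pi-\pi|=(\tilde\pi-\pi)+2(\pi-\tilde\pi)_+$, and take expectations. □

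**Theorem 3** *Proof.* (i) We use two constructions. They are continuous relatives of the Boolean formulas used for lower bounds by Feldman and Vondrák (2015).

*First construction.* Take $K_0=2n^2$ in Lemma 6, so that $k\le100\log n\le d$. For independent fair signs $\sigma_{lj}$, let $h_l(x)=k^{-1}\sum_{j\le k}\sigma_{lj}x_j$. Let $X$ be a fresh uniform point and let $X_1,\dots,X_n$ be the sample points. Lemma 6 applies to $V_l=h_l(X)$ and supplies $K\ge2n^2$.

Put $\omega_l=1$ for $l\le n^2$, and let $\omega_l$ be independent fair bits for $n^2<l\le K$. Use the random frontier

$$\pi_\omega=\frac19\Big\{3+\frac1k\sum_{j\le k}x_j+\max_{l:\omega_l=1}h_l(x)\Big\},$$

which has the form (6).

Let $l^*$ be the first maximizer of $h_l(X)$ over $n^2<l\le K$. Put $G=(h_{l^*}(X)-\max_{l\le K,\,l\ne l^*}h_l(X))_+$, so that $G\le2$. Switching $\omega_{l^*}$ changes $\pi_\omega(X)$ by at least $G/9$. By exchangeability and concavity,

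$$EG=(K-n^2)(e_K-e_{K-1})\ge\tfrac12(e_{2K}-e_K)\ge\frac1{20k}.$$

Let $\mathcal E$ be the event that $h_{l^*}(X_i)\le\max_{l\le n^2}h_l(X_i)$ for every $i$. By invariance under sign changes of the coordinates, the row $\sigma_{l^*}$ is uniform. It is also independent of the sample points and of the first $n^2$ rows. Hence $\mathcal P(\mathcal E^c)\le n/(n^2+1)$.

The objects $l^*$, $G$ and $\mathcal E$ do not involve $\omega$, and on $\mathcal E$ the data do not depend on $\omega_{l^*}$. Conditioning on everything except $\omega_{l^*}$ shows that the Bayes risk is at least

$$\frac{E[G\,I(\mathcal E)]}{18}\ge\frac1{18}\Big(\frac1{20k}-\frac2n\Big)\ge\frac c{\log n}.$$

This proves (i) when $\log d\le\sqrt n$.

*Second construction.* Suppose that $\log d>\sqrt n$. Apply Lemma 6 with $K_0=2+\lceil45n/\log d\rceil$ to independent means of $k$ uniform variables on $[-1,1]$. Then $Kk$ is bounded by a fixed power of $n$, so $b=\lfloor d/(Kk)\rfloor\ge\sqrt d$ for large $n$.

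Choose disjoint sets $B_{li}$ of $k$ coordinates, for $l\le K$ and $i\le b$. For a word $\omega\in\{1,\dots,b\}^K$, let

$$\pi_\omega=\frac19\Big\{3+\max_{l\le K}\frac1k\sum_{j\in B_{l\omega_l}}x_j\Big\}.$$

Suppose that two words differ in $r\ge K/2$ places. The identity $|s-t|=2\max(s,t)-s-t$ and concavity give

$$\|\pi_\omega-\pi_{\omega'}\|_\mu=\tfrac29(e_{K+r}-e_K)\ge\frac1{90k}.$$

A Hamming ball of radius $K/2$ contains at most $2^Kb^{K/2}$ words. Greedy selection therefore yields at least $(\sqrt b/2)^K\ge d^{K/8}\ge250^n$ words that are pairwise this far apart.

Under (5), the conditional density of profit is $3s^2/\pi^3$ on $[0,\pi]$. This is at most 125 times the density for $\pi\equiv5/9$. The events $\{\|\check\pi-\pi_\omega\|_\mu<1/(180k)\}$ for the selected words are disjoint. Their probabilities under the respective frontiers thus sum to at most $125^n$.

For some word this probability is at most $1/2$, so the risk is at least $1/(360k)$. Since $k$ is at most an absolute multiple of $\log(e+n/\log d)$, part (i) follows.

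(ii) Let $U$ be independent of prices, with $\mathcal P(U\le u)=u^\theta$ on $[0,1]$, and put $s=(\eta/2)^{1/\theta}$. In one model, let $\pi\equiv1$ and $\Pi=1-U$. In the other, let $\pi\equiv1-s$ and $\Pi=\min\{1-U,1-s\}$. With the prices of Section 4.1, both models satisfy Assumptions 1–3.

The two samples differ in $\eta n/2$ observations on average, and hence in at most $\eta n$ with probability at least $1/2$. On that event the first sample can be altered into the second. The two risks therefore sum to at least $s/2$. □

**Corollary 1** *Proof.* Sufficiency in (i) is Theorem 1. If $\log d_n/n$ is bounded away from zero along a subsequence, then so is the lower bound in Theorem 3(i).

In (ii), take $\kappa=\log(d+1)$. Then $\Lambda$ is of order $\log n$, and $M$ is at least a constant multiple of $\log n/(\log\log n)^2$.

In (iii), $M$ is of order $\Lambda/\log\Lambda$. Also $\log(e+n/\log d)\le C\Lambda$, as one sees by treating $d\ge n$ and $d<n$ separately.

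Theorems 1 and 3(i) now give (ii) and (iii). Theorems 2 and 3(ii) give the statement on outliers. □

## References

Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses, arXiv preprint.

Aragon, Y., Daouia, A. and Thomas-Agnan, C. (2005). Nonparametric frontier estimation: a conditional quantile-based approach, *Econometric Theory* **21**: 358–389.

Austin, T. (2016). On the failure of concentration for the $\ell^\infty$-ball, *Israel Journal of Mathematics* **211**: 221–238.

Benkeser, D. and van der Laan, M. (2016). The highly adaptive lasso estimator, *IEEE International Conference on Data Science and Advanced Analytics*.

Biau, G. (2026). Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$, arXiv:2605.19648.

Cazals, C., Florens, J. P. and Simar, L. (2002). Nonparametric frontier estimation: a robust approach, *Journal of Econometrics* **106**: 1–25.

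De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R. A. (2024). Sparsifying suprema of Gaussian processes, arXiv:2411.14664.

Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries, *ACM Symposium on Theory of Computing*.

Feldman, V., Kothari, P. and Vondrák, J. (2020). Tight bounds on $\ell_1$ approximation and learning of self-bounding functions, *Theoretical Computer Science* **808**: 86–98.

Feldman, V. and Vondrák, J. (2015). Tight bounds on low-degree spectral concentration of submodular and XOS functions, arXiv:1504.03391.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates, *Combinatorica* **18**: 27–35.

Ivanisvili, P. (2026). Polynomial growth of Bohnenblust–Hille constants on the Hamming cube, arXiv:2609.12427.

Janson, S. (1997). *Gaussian Hilbert Spaces*, Cambridge University Press.

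Kelman, E., Kindler, G., Lifshitz, N., Minzer, D. and Safra, M. (2020). Towards a proof of the Fourier–entropy conjecture?, *Geometric and Functional Analysis* **30**: 1097–1138.

Kneip, A., Park, B. U. and Simar, L. (1998). A note on the convergence of nonparametric DEA estimators for production efficiency scores, *Econometric Theory* **14**: 783–793.

Korostelev, A., Simar, L. and Tsybakov, A. B. (1995). Efficient estimation of monotone boundaries, *Annals of Statistics* **23**: 476–489.

Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses, *Annals of Probability* **34**: 2315–2331.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer.

Martins-Filho, C. and Yao, F. (2008). A smooth nonparametric conditional quantile frontier estimator, *Journal of Econometrics* **143**: 317–333.

Oi, W. Y. (1961). The desirability of price instability under perfect competition, *Econometrica* **29**: 58–64.

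Park, B. U., Simar, L. and Weiner, C. (2000). The FDH estimator for productivity efficiency scores: asymptotic properties, *Econometric Theory* **16**: 855–877.

Timmer, C. P. (1971). Using a probabilistic frontier production function to measure technical efficiency, *Journal of Political Economy* **79**: 776–794.

Wilson, P. W. (2018). Dimension reduction in nonparametric models of production, *European Journal of Operational Research* **267**: 349–367.

Zhou, S. (2015). Nonparametric conditional quantile estimation for profit frontier analysis, Working Paper 15-05, Department of Economics, University of Colorado Boulder.
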